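# Threshold of the acceleration effect in many-body systems of curved isochron clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aonishi, Kurata, and Okada found that two curved isochron clocks can lock at a frequency above both of their natural frequencies. We ask when a larger network can do the same. We use their weak-coupling phase equation with attractive diffusion and shear angle $0\le\beta<\pi/2$, allow arbitrary natural frequencies, and require linear stability. For $N$ clocks with uniform all-to-all coupling, a stable locked state faster than every clock is possible if and only if $\sin^2\beta>N/[4(N-1)]$. The threshold thus falls from $\pi/4$ to $\pi/6$ as $N$ grows. The proof rests on an exact count of the unstable eigenvalues of the nonsymmetric Jacobian, valid at every nondegenerate locked state when $\beta\le\pi/6$. The count also shows that the finite Sakaguchi–Kuramoto model has at most one stable locked state for $\beta\le\pi/6$. For every larger $\beta$ and all large $N$, two can coexist. Trees have no common threshold: for every $\beta>0$, some tree with equal couplings locks stably above all of its natural frequencies.

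## I. Introduction

Oscillators that synchronize are usually expected to settle on a compromise between their natural frequencies. This can fail when the rotation speed depends on the amplitude, a property called shear. Aonishi, Kurata, and Okada [1] isolated the mechanism in the curved isochron clock (CIC). They called a locked pair *accelerated* if it runs faster than either clock would alone. Their phase diagram shows that, with attractive diffusion, this requires a shear angle larger than $\pi/4$. For large systems they used a weaker notion, comparing the locked frequency with the mean natural frequency. Here we keep the strong notion and ask how much shear a network needs to outrun its fastest member.

Frequency shifts caused by shear are well known for pairs [2] and lattices [3,4]. A rotating wave on a long ring runs faster than its identical clocks at any positive shear. The open cases are therefore networks that do not naturally carry such waves. We treat the two extremes, the complete graph and trees.

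On the complete graph, coupled CICs form the Sakaguchi–Kuramoto (SK) model [5]. Accelerated locked states exist at any positive shear, and the difficulty is to decide whether one can be stable. Without shear the Jacobian is symmetric, and the locked states are well understood [6–9]. In particular, Bronski, DeVille, and Park [9] counted their unstable directions exactly. With shear the symmetry is lost. The closest work known to us is that of Bronski, Carty, and DeVille [10], who gave a sufficient condition for stability and counted the unstable directions modulo two. Uniqueness and contraction are known under bounds on the phase differences [11,12]. These results do not decide our question, because an accelerated state must contain a pair of clocks that are far apart in phase. The infinite-population model is studied in Refs. [13,14].

In the first part of this paper we obtain the exact count for shear angles up to $\pi/6$, and for angles below $\pi/4$ when the order parameter is small enough (Theorem 1). We deduce that $\pi/6$ is the largest angle at which the stable locked state is unique for all $N$ and all frequencies (Theorems 2 and 3). We then find the threshold of acceleration for every $N$ (Theorem 4). In the last part we show that any positive shear suffices on a suitably chosen tree (Theorem 5).

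## II. Phase equation

In polar coordinates the CIC is $\dot\varrho=\varrho(1-\varrho^2)$, $\dot\vartheta=1+w(\varrho)$, with $w(1)=0$. Define the shear angle by $\tan\beta=-w'(1)/2$; it is $-\beta_0$ in the notation of Ref. [1]. For weak attractive diffusion, the reduction in Ref. [1] gives, in suitable time units,

$$
\dot\phi_j=\omega_j+\sum_k a_{jk}\,h(\phi_k-\phi_j),\qquad h(\eta)=\sin(\eta-\beta)+\sin\beta . \tag{1}
$$

All of our results concern Eq. (1). The constant $\sin\beta$ is often dropped from the SK model. We keep it so that $\omega_j$ is the frequency of the uncoupled clock.

Write $s=\sin\beta$ and $c=\cos\beta$. Then

$$
h(\eta)+h(-\eta)=2s(1-\cos\eta). \tag{2}
$$

Reversing the signs of $\phi_j$, $\omega_j$, and $\beta$ exchanges acceleration and deceleration. By Eq. (2), symmetric couplings give no acceleration for $\beta\le0$. We assume $0\le\beta<\pi/2$ throughout.

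In a locked state all phases advance at a common frequency $\Omega$. States that differ by a common rotation are identified. The *gain* of clock $j$ is

$$
g_j=\sum_k a_{jk}\,h(\phi_k-\phi_j)=\Omega-\omega_j .
$$

The state is *accelerated* if every $g_j$ is positive. It is *stable* if its Jacobian $J$ has an algebraically simple eigenvalue $0$ and all other eigenvalues have negative real parts.

Any configuration of phases is locked for the frequencies $\omega_j=\Omega-g_j$. We may therefore regard stability and acceleration as properties of configurations. Both survive small perturbations of the configuration.

The *weighted mean field model* has $a_{jk}=p_k>0$ with $\sum_kp_k=1$. The *SK model* is the case $p_k=1/N$, with $N\ge2$.

## III. Acceleration effect in two clusters (two-body system)

Let a clock of weight $1-q$ lead a clock of weight $q$ by an angle $\eta\in(0,\pi]$. Their gains are $q\,h(-\eta)$ and $(1-q)h(\eta)$, respectively. The second is positive when $\beta>0$, and

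$$
h(-\eta)=s-\sin(\eta+\beta)>0\iff \eta>\pi-2\beta . \tag{3}
$$

The eigenvalue associated with the phase difference is

$$
\lambda_1=-\left[c\cos\eta+(1-2q)s\sin\eta\right]. \tag{4}
$$

**Lemma 1.** *If the leader has positive gain and $\lambda_1<0$, then $4s^2(1-q)>1$. Conversely, if $4s^2(1-q)>1$, the pair is stable and accelerated for all $\eta$ slightly above $\pi-2\beta$.*

*Proof.* The hypotheses force $\beta>0$ and $\pi-2\beta<\eta<\pi$. Equation (4) then gives

$$
1-2q>-\cot\beta\cot\eta>\cot\beta\cot2\beta=\frac1{2s^2}-1,
$$

which is the stated inequality. For the converse, note that $\lambda_1=-c\,[4s^2(1-q)-1]$ at $\eta=\pi-2\beta$. ∎

For $q=1/2$ we recover the threshold $\pi/4$ of Ref. [1]. A lighter trailing clock lowers it. We will show that no arrangement of $N$ clocks does better than a single clock trailing all the others.

## IV. Order parameter equations and stability

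Consider the weighted mean field model. Write $\langle X\rangle=\sum_jp_jX_j$, $\;re^{i\psi}=\langle e^{i\phi}\rangle$, and $R=r^2$.

Two cases are immediate. If $r=0$, then $J$ has rank at most two and trace $c>0$, so the state is unstable and has no nonzero imaginary eigenvalue. If $r=1$, all phases coincide, and the eigenvalues are $0$ (simple) and $-c$.

For $r>0$ put

$$
\theta_j=\psi-\phi_j-\beta,\qquad x_j=\cos\theta_j,\qquad y_j=\sin\theta_j .
$$

Then

$$
\langle x\rangle=rc,\qquad \langle y\rangle=-rs,\qquad g_j=ry_j+s, \tag{5}
$$

$$
J_{jk}=p_k\cos(\theta_j-\theta_k-\beta)-rx_j\delta_{jk}. \tag{6}
$$

Thus $x_j>0$ means that clock $j$ would be stable if the mean field were frozen. We define

$$
\chi(\lambda)=\frac{\det(\lambda-J)}{\prod_j(\lambda+rx_j)},\qquad
\Lambda=2rc-\left\langle\frac{1+2rsy}{x}\right\rangle ,
$$

where the definition of $\Lambda$ requires all $x_j\ne0$.

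### A. Number of unstable modes

**Theorem 1.** *Consider a locked state of the weighted mean field model with $0<r<1$.*

*(a) If all $x_j\ne0$, then $\chi'(0)=\Lambda/r^3$. In particular, the eigenvalue $0$ is simple exactly when $\Lambda\neq0$.*

*(b) If*

$$
R\le 2\cos2\beta, \tag{7}
$$

*then $J$ has no nonzero eigenvalue on the imaginary axis.*

*(c) If Eq. (7) holds, all $x_j\neq0$, and $\Lambda\ne0$, then the number of eigenvalues with positive real part, counted with multiplicity, is*

$$
n_+=\#\{j:x_j<0\}+\begin{cases}0,&\Lambda>0,\\ 1,&\Lambda<0.\end{cases} \tag{8}
$$

The proof is given in the Appendix. Condition (7) is automatic for $\beta\le\pi/6$. At $\beta=0$, Eq. (8) reduces to the count for the Kuramoto model [9]. Part (a) alone determines the parity of $n_+$, which is information of the kind obtained in Ref. [10].

### B. Uniqueness for $\beta\le\pi/6$

Given the natural frequencies, let $\Delta_j=\langle\omega\rangle-\omega_j$ and

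$$
H(R)=\left\langle\sqrt{R-(\Delta-sR)^2}\right\rangle-cR .
$$

Each radicand is concave in $R$. Hence the set $I$ on which all of them are positive is an interval, possibly empty, and $H$ is concave on $I$.

**Theorem 2.** *Consider the SK model with $0\le\beta\le\pi/6$ and arbitrary natural frequencies.*

*(a) No locked state has a nonzero imaginary eigenvalue.*

*(b) A locked state is stable if and only if $r>0$, all $x_j>0$, and $\Lambda>0$.*

*(c) There is at most one stable locked state. It exists if and only if $H$ is positive somewhere on $I$.*

*Proof.* Part (a) follows from Theorem 1(b) and the remarks on $r=0$ and $r=1$.

For (b), the case $r=1$ has $x_j=c$ and $\Lambda=1/c$, so let $0<r<1$. By Theorem 1 it suffices to rule out a stable state with some $x_j=0$. We have

$$
Nrx_j=c+\sum_{k\ne j}\cos(\phi_k-\phi_j-\beta). \tag{9}
$$

If this vanishes, the cosines cannot all equal $-1$, since that would force $N=2$, $\beta=0$, and $r=0$. A small perturbation therefore makes $x_j<0$. A further one makes all $x_k\ne0$, because the functions (9) are analytic and not identically zero. The perturbed state is still stable, contrary to Eq. (8).

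For (c), Eq. (5) gives $\Omega=\langle\omega\rangle+s(1-R)$ and $ry_j=\Delta_j-sR$. A locked state with all $x_j>0$ is thus determined by $R\in I$, and the equation $\langle x\rangle=rc$ becomes $H(R)=0$. Conversely, each zero of $H$ in $I$ defines such a state through $\phi_j=-\theta_j-\beta$. At a zero, differentiation gives

$$
H'(R)=-\frac{\Lambda}{2r}.
$$

Stable states therefore correspond to zeros of $H$ with negative slope. A concave function has at most one such zero, and it is positive just to the left of it.

Finally, suppose $H(R_0)>0$. Jensen's inequality gives $H\le\sqrt{R-s^2R^2}-cR$, so $H\le0$ at points of $I$ with $R\ge1$. Hence $R_0<1$. If a radicand vanished at some $R_1\in(R_0,1]$, its slope there would be

$$
1+2s(\Delta_j-sR_1)\ge1-2s\sqrt{R_1}\ge0,
$$

which contradicts concavity. So $[R_0,1]\subset I$, and $H$ has a zero with negative slope in $(R_0,1]$. ∎

### C. Bistability for $\beta>\pi/6$

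**Theorem 3.** *Let $\pi/6<\beta<\pi/2$. For all sufficiently large $N$ there are frequencies for which the SK model has two distinct stable locked states, each containing a clock with $x_j<0$. There are also frequencies for which a locked state has a pair of nonzero imaginary eigenvalues.*

*Proof.* Put $\varepsilon=1/N$. Give $N-2$ clocks a common frequency and a common phase $\phi_0$. Describe the other two by

$$
\phi_0-\phi_1=\beta+\frac\pi2-\varepsilon v_1,\qquad
\phi_0-\phi_2=\beta-\frac\pi2+\varepsilon v_2 .
$$

With $v=v_1+v_2$, and up to additive constants that we can choose through the frequencies, Eq. (1) reads

$$
\begin{aligned}
\dot\phi_0&=\varepsilon\left[\cos(2\beta+\varepsilon v_2)-\cos(2\beta-\varepsilon v_1)\right],\\
\dot\phi_1&=(1-2\varepsilon)\cos\varepsilon v_1+\varepsilon\sin(\beta+\varepsilon v),\\
\dot\phi_2&=-(1-2\varepsilon)\cos\varepsilon v_2+\varepsilon\sin(\beta-\varepsilon v).
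\end{aligned}
$$

For any prescribed $\mu_1,\mu_2$ we can thus arrange that

$$
\varepsilon^{-1}\dot v_j=\mu_j-\tfrac12v_j^2+b_j(v_1+v_2)+O(\varepsilon),\qquad b_{1,2}=c(1\pm2s). \tag{10}
$$

The error estimate holds in $C^1$ on bounded sets. Perturbations that split the large cluster have eigenvalue $-c+O(\varepsilon)$.

Since $s>1/2$, we can write $b_1=b$ and $b_2=-\gamma^3b$ with $b>0$ and $0<\gamma<1$. For small $\delta>0$ consider the two points

$$
(v_1,v_2)=b(1+\gamma)\,(1,-\gamma^2)\pm\delta\,(1,\gamma).
$$

For each $j$, the expression $v_j^2/2-b_j(v_1+v_2)$ takes the same value at both points. Choose this value as $\mu_j$. Both points are then equilibria of the limiting vector field in Eq. (10), with Jacobians

$$
\begin{pmatrix}-\gamma b\mp\delta& b\\ -\gamma^3b&\gamma^2b\mp\gamma\delta\end{pmatrix}.
$$

The determinants equal $\gamma\delta^2>0$. The traces $-\gamma(1-\gamma)b\mp(1+\gamma)\delta$ are negative for small $\delta$. Both sinks persist for small $\varepsilon$. By Eq. (9), both have $rx_2=\varepsilon v_2+O(\varepsilon^2)<0$.

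Near $(v_1,v_2)=(b_1,b_2)$ the limiting Jacobian has positive determinant, and its trace takes both signs. For small $\varepsilon$, some nearby configuration therefore has a reduced Jacobian with zero trace and positive determinant. This configuration is locked for suitable frequencies. ∎

## V. Acceleration effect in the mean field model

**Theorem 4.** *Let $N\ge2$ and $0\le\beta<\pi/2$. The SK model has a stable accelerated state for some choice of natural frequencies if and only if*

$$
\sin^2\beta>\frac{N}{4(N-1)}. \tag{11}
$$

The critical angles for $N=2,3,4,10$ are approximately $45^\circ$, $37.8^\circ$, $35.3^\circ$, and $31.8^\circ$. For $\beta\le\pi/6$, every stable locked state satisfies $\langle\omega\rangle\le\Omega\le\max_j\omega_j$, whatever the value of $N$.

*Proof.* Put $p=1/N$, so that Eq. (11) reads $4s^2(1-p)>1$. The case $N=2$ is Lemma 1, so let $N\ge3$.

Suppose Eq. (11) holds. Let one clock trail a cluster of $N-1$ clocks by an angle slightly above $\pi-2\beta$. Lemma 1 gives positive gains and $\lambda_1<0$. The $N-2$ modes that split the cluster have eigenvalue $-[(1-p)c+p\cos(\eta+\beta)]$, which is close to $-(1-2p)c<0$. This proves sufficiency.

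Now suppose that

$$
4s^2(1-p)\le1 \tag{12}
$$

and that a stable accelerated state exists. Then $r>0$, and after a small perturbation all $x_j\ne0$. We reach a contradiction in three steps.

*Step 1: acceleration limits the order parameter.* We claim that

$$
R\le1-4p(1-p)c^2 . \tag{13}
$$

If the phases lie in no closed semicircle, some convex combination $\sum_jt_je^{i\phi_j}$ vanishes. The triangle inequality gives $t_j\le1/2$. Therefore

$$
r=\Big|\sum_jp(1-2t_j)e^{i\phi_j}\Big|\le1-2p,
$$

which implies Eq. (13).

Otherwise, label the clocks so that $\eta_j=\phi_1-\phi_j\in[0,\pi]$. Put $z_j=e^{i\eta_j}-1$ and $Z=p\sum_jz_j$. Since $g_1=-\mathrm{Im}(e^{i\beta}Z)>0$, the $z_j$ do not all vanish. They lie in the closed second quadrant, and $\mathrm{Re}\,Z<0$. We can thus write $Z=q(e^{i\eta}-1)$ with $0<\eta\le\pi$ and

$$
q=\frac{|Z|^2}{-2\,\mathrm{Re}\,Z}=p\,\frac{|\sum_jz_j|^2}{\sum_j|z_j|^2}.
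$$

As plane vectors, the $z_j$ have nonnegative inner products, so $q\ge p$. As $z_1=0$, the Cauchy–Schwarz inequality gives $q\le1-p$. Moreover, $g_1=q\,h(-\eta)>0$, so $\sin(\eta/2)>c$ by Eq. (3). The claim follows from

$$
R=|1+Z|^2=1-4q(1-q)\sin^2(\eta/2).
$$

*Step 2: Theorem 1 applies.* Equation (12) gives $4c^2\ge(3-4p)/(1-p)$. With Eq. (13) we obtain

$$
2\cos2\beta-R\ \ge\ 4c^2(1+p-p^2)-3\ \ge\ \frac{p\,(2-7p+4p^2)}{1-p}>0,
$$

because $p\le1/3$. Hence all $x_j>0$ and $\Lambda>0$. We also have $4s^2\le2-R$, so $4s^2R\le R(2-R)\le1$. That is, $2rs\le1$.

*Step 3: reduction to two clusters.* Take $\theta_j\in(-\pi/2,\pi/2)$ and put $\xi=\tan(\pi/4+\theta/2)>0$. Then

$$
x=\frac{2\xi}{1+\xi^2},\qquad y=\frac{\xi^2-1}{1+\xi^2}.
$$

Let $\nu$ be the measure with mass $p/(1+\xi_j^2)$ at each $\xi_j$. It has at least two support points because $R<1$. The two-point Gauss quadrature rule [15] is a positive measure $\nu'$ on two nodes $\xi_a<\xi_b$ in $[\min\xi_j,\max\xi_j]$ that has the same integrals as $\nu$ on polynomials of degree at most three.

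The measure $(1+\xi^2)\nu'$ therefore has total mass one and the same $\langle x\rangle$ and $\langle y\rangle$ as the original state. Call its weights $1-q'$ at $\theta_a$ and $q'$ at $\theta_b$. With $\phi=-\theta-\beta$, it is a weighted two-clock state with the same $r$, in which $a$ leads $b$ by $\eta'=\theta_b-\theta_a\in(0,\pi)$. The leader's gain is $r\sin\theta_a+s\ge\min_jg_j>0$.

This pair is also stable. Indeed,

$$
(1+\xi^2)\frac{1+2rsy}{x}=\frac{1-2rs}{2\xi}+\xi+\frac{1+2rs}{2}\,\xi^3 .
$$

The function $1/\xi$ differs by a cubic from

$$
\frac{(\xi-\xi_a)^2(\xi-\xi_b)^2}{\xi_a^2\xi_b^2\,\xi},
$$

which is nonnegative and vanishes at the nodes. Thus $\int\xi^{-1}d\nu'\le\int\xi^{-1}d\nu$. Since $2rs\le1$, the pair has $\Lambda'\ge\Lambda>0$. Theorem 1(a), applied to the pair, gives $-\lambda_1/(Rx_ax_b)=\Lambda'/r^3$, so $\lambda_1<0$. By Lemma 1, $4s^2(1-q')>1$.

Finally, the average of $1-\cos(\theta-\theta_a)$ is the same in both states. Therefore

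$$
q'(1-\cos\eta')\ \ge\ p\left[1-\cos\left(\max_j\theta_j-\theta_a\right)\right]\ \ge\ p\,(1-\cos\eta').
$$

So $q'\ge p$ and $4s^2(1-p)>1$, contrary to Eq. (12). ∎

## VI. Acceleration effect on trees

We now take $a_{jk}=a_{kj}=1$ on the edges of a finite tree and $a_{jk}=0$ elsewhere.

**Theorem 5.** *For every $0<\beta<\pi/2$ there are a finite tree and natural frequencies for which Eq. (1) has a stable accelerated state.*

For small $\beta$ the construction uses two repulsive links that stabilize each other. Curing an instability with a second unstable element is an idea familiar from feedback control [16].

We begin with a path on the vertices $0,\dots,n$. Put $\eta_k=\phi_{k-1}-\phi_k$ and $L=-J$. The $k$th edge carries the pair

$$
(P_k,Q_k)=(J_{k,k-1},J_{k-1,k})=\big(\cos(\eta_k-\beta),\ \cos(\eta_k+\beta)\big).
$$

The gains are $g_k=h(\eta_k)+h(-\eta_{k+1})$, with one term absent at each end.

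**Lemma 2.** *Suppose a configuration on the path has positive gains and, in some ordering of the vertices, the leading principal minors $D_1,\dots,D_n$ of $L$ are positive. Then leaves can be attached so that the resulting tree has a stable accelerated state.*

*Proof.* We first use the scaling argument of Fisher and Fuller [17]. Let $M$ be diagonal, with entry $\varepsilon^{-k}$ at the $k$th vertex in the ordering. For $k\le n$, the principal minors of $M^{-1}L$ of order $k$ sum to $\varepsilon^{k(k+1)/2}(D_k+O(\varepsilon))$. Rescaling the variable in the characteristic polynomial by $\varepsilon^k$ shows that there is an eigenvalue $\varepsilon^k(D_k/D_{k-1}+o(1))$, where $D_0=1$. The remaining eigenvalue is $0$. Fix $\varepsilon$ small. Then the only zero of $\det(zM+L)$ in $\mathrm{Re}\,z\ge0$ is a simple one at $z=0$.

Attach $n_k=\lceil\ell M_{kk}\rceil$ leaves to vertex $k$, in phase with it. On eliminating the leaves, the characteristic polynomial of the tree becomes a power of $\lambda+c$ times

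$$
\det\left[\mathrm{diag}\left(\lambda\,\frac{\lambda+c+n_kc}{\lambda+c}\right)+L\right]. \tag{14}
$$

At a zero of (14), some entry of the diagonal matrix has modulus at most $\|L\|$. If $\mathrm{Re}\,\lambda\ge0$, then $|\lambda+c+n_kc|\ge\max(|\lambda+c|,n_kc)$. This gives first $|\lambda|\le\|L\|$ and then $|\lambda|=O(1/\ell)$.

With $\lambda=z/\ell$, expression (14) converges locally uniformly to $\det(zM+L)$ as $\ell\to\infty$. By Hurwitz's theorem the state is stable for large $\ell$.

The leaves have zero gain. Retard them all by a small angle. Their gains become positive because $h'(0)=c>0$, while stability and the positivity of the other gains persist. ∎

*Proof of Theorem 5.* If $\beta>\pi/6$, take $n=1$ and $\pi-2\beta<\eta_1<\pi/2+\beta$. Both gains and the diagonal entry $P_1$ of $L$ are positive, so Lemma 2 applies.

Let $0<\beta\le\pi/6$ and $\eta_*=\pi/2-\beta$. Choose $\eta_2\in(0,\eta_*)$ with $\sin(\eta_2+\beta)<3s$. By Eq. (2) and uniform continuity, there is a list

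$$
\eta_2<\eta_3<\dots<\eta_{n-3}<\eta_*
$$

in which consecutive members $\eta<\eta'$ satisfy $h(\eta)+h(-\eta')>0$. Complete the path with

$$
\eta_1=\pi,\qquad \eta_{n-2}=\eta_*-\delta,\qquad\eta_{n-1}=\eta_*+\delta,\qquad\eta_n=\frac\pi2+\beta+\delta' .
$$

At $\delta=\delta'=0$, the gains $g_2,\dots,g_{n-3}$ are positive by construction. The others are

$$
g_0=2s,\quad g_1=3s-\sin(\eta_2+\beta),\quad g_{n-2}=2s(1-s),\quad g_{n-1}=2s,\quad g_n=1+s .
$$

All gains are therefore positive for small $\delta,\delta'>0$.

Edge $1$ carries $(-c,-c)$, and edges $2,\dots,n-3$ carry positive pairs. The last three edges carry

$$
\big(\sin(2\beta+\delta),\,\sin\delta\big),\quad
\big(\sin(2\beta-\delta),\,-\sin\delta\big),\quad
\big(-\sin\delta',\,-\sin(2\beta+\delta')\big).
$$

We perform Gaussian elimination on $L$ in the order $2,3,\dots,n-1,1,n$. The leading minors are products of the pivots, so it suffices to make every pivot positive. A vertex between consecutive edges $(P,Q)$ and $(P',Q')$ has pivot $P+Q'$. Eliminating it merges the two edges into

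$$
\left(\frac{PP'}{P+Q'},\ \frac{QQ'}{P+Q'}\right).
$$

The vertices $2,\dots,n-3$ have positive pivots. Their elimination leaves a positive pair $(\hat P,\hat Q)$, with $\hat P\to\sin2\beta$ as $\delta\to0$.

Vertex $n-2$ has pivot $\hat P-\sin\delta>0$. It leaves a pair with $\check Q<0$ and

$$
\check P=\frac{\hat P\sin(2\beta-\delta)}{\hat P-\sin\delta}=\sin2\beta+(1-\cos2\beta)\,\delta+o(\delta).
$$

Fix $\delta$ small. Then $\check P=\sin(2\beta+\delta_0)$ for some small $\delta_0>0$.

Vertex $n-1$ has pivot $\check P-\sin(2\beta+\delta')$, which is positive and tends to zero as $\delta'\uparrow\delta_0$. It leaves a pair with $P^*<0$ and $Q^*\to+\infty$. Choose $\delta'\in(0,\delta_0)$ so that $Q^*>c$.

Vertex $1$ now has pivot $Q^*-c>0$. After it is eliminated, vertex $n$ has pivot $-cP^*/(Q^*-c)>0$. Lemma 2 completes the proof. ∎

## VII. Conclusion

We have determined when $N$ uniformly coupled curved isochron clocks, described by their phase equation, can lock stably above all of their natural frequencies. The condition is $\sin^2\beta>N/[4(N-1)]$, and one clock trailing the rest realizes the effect throughout this range. The limiting angle $\pi/6$ is also the exact boundary, uniformly in $N$, for three properties of the Kuramoto model: uniqueness of the stable locked state, absence of nonzero imaginary eigenvalues, and stability of each clock of a stable state in the frozen mean field.

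Curved isochrons alone therefore do not produce strong acceleration in a locked state of the mean field model. On suitable trees, any positive shear does. Our trees and their frequencies are specially tuned, and we have not determined the smallest tree that works at a given shear.

## Appendix: Derivation of the number of unstable modes

We prove Theorem 1. Put $u=e^{i\theta}$, $m=\langle u\rangle=re^{-i\beta}$, and $\kappa=m+\bar m=2rc$. For any probability measure on the unit circle with mean $m$, and for $|\zeta|<1$, define

$$
f=\left\langle\frac{u}{1-\zeta u}\right\rangle,\qquad
\tilde f=\left\langle\frac{\bar u}{1-\zeta\bar u}\right\rangle,
$$

$$
W(\zeta)=(\zeta^2+\kappa\zeta)\left[1+\zeta(f+\tilde f)\right]+(1-\zeta^2)(\bar mf+m\tilde f)-(1-\zeta^4)f\tilde f . \tag{A1}
$$

Note that $W(0)=R$.

### 1. Characteristic function

Take the measure with masses $p_j$ at the points $u_j$. By Eq. (6), $J$ is a diagonal matrix plus a matrix of rank at most two. The determinant lemma gives

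$$
\chi=1-cG_0+\tfrac14\left(G_0^2-G_2G_{-2}\right),\qquad G_k=\left\langle\frac{u^k}{\lambda+rx}\right\rangle .
$$

Substitute $\lambda=-r(\zeta+\zeta^{-1})/2$. Then $G_k=-(2\zeta/r)I_k$, where

$$
I_k=\left\langle\frac{u^k}{(1-\zeta u)(1-\zeta\bar u)}\right\rangle .
$$

Hence $R\chi=R+\kappa\zeta I_0+\zeta^2(I_0^2-I_2I_{-2})$.

Put $F=(1+\zeta^2)f-m$ and $\tilde F=(1+\zeta^2)\tilde f-\bar m$. Clearing denominators inside the averages verifies that

$$
(1-\zeta^2)I_0=1+\zeta(f+\tilde f),\qquad \zeta I_2=\zeta^3I_0+F,\qquad \zeta I_{-2}=\zeta^3I_0+\tilde F .
$$

It follows that

$$
\zeta^2(I_0^2-I_2I_{-2})=\zeta^2(1+\kappa\zeta+\zeta^2)I_0-F\tilde F .
$$

We arrive at the following identity of rational functions:

$$
\chi(\lambda)=\frac{1+\zeta^2}{R\,(1-\zeta^2)}\,W(\zeta). \tag{A2}
$$

If all $x_j\ne0$, then $f$ and $\tilde f$ are regular at $\zeta=i$, with

$$
f(i)=\frac i2+\left\langle\frac{1-y}{2x}\right\rangle,\qquad
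\tilde f(i)=\frac i2+\left\langle\frac{1+y}{2x}\right\rangle .
$$

Substitution in Eq. (A1) gives $W(i)=i\Lambda$. By Eq. (A2), $\chi/\lambda=-2\zeta W/[r^3(1-\zeta^2)]$, which tends to $\Lambda/r^3$ as $\zeta\to i$. This proves part (a).

### 2. Absence of imaginary eigenvalues

The segment $\zeta=i\rho$, $0<\rho<1$, corresponds to $\lambda=ir(\rho^{-1}-\rho)/2$, that is, to the positive imaginary axis. Assume Eq. (7). We show that $W(i\rho)\ne0$ for *every* probability measure with mean $m$. Since $J$ is real, this proves part (b).

We apply the first steps of Schur's algorithm [18]. The function $1+2\zeta f=\langle(1+\zeta u)/(1-\zeta u)\rangle$ has positive real part, so $|\zeta f/(1+\zeta f)|<1$. By the Schwarz lemma, $S=f/(1+\zeta f)$ satisfies $|S|\le1$. Since $S(0)=m$, a second application gives the representation below, and $\tilde S=\tilde f/(1+\zeta\tilde f)$ is treated in the same way:

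$$
S=\frac{m+\tau}{1+\bar m\tau},\qquad \tilde S=\frac{\bar m+\tilde\tau}{1+m\tilde\tau},\qquad|\tau|,|\tilde\tau|\le|\zeta| .
$$

Equation (A1) becomes

$$
(1-\zeta S)(1-\zeta\tilde S)\,W=\zeta^2+\kappa\zeta+(1-\zeta^2)(\bar mS+m\tilde S)-(1+\kappa\zeta)S\tilde S .
$$

Multiply the right side by $(1+\bar m\tau)(1+m\tilde\tau)$ and put $K=\kappa(1-R)$. The result is

$$
R+K\zeta+(1-2R)\zeta^2+R(1-\zeta^2)(\bar m\tau+m\tilde\tau)-\left(1-2R+K\zeta+R\zeta^2\right)\tau\tilde\tau . \tag{A3}
$$

Set $\zeta=i\rho$, $\tau=\rho t_1$, and $\tilde\tau=\rho t_2$, with $|t_1|,|t_2|\le1$. Then (A3) equals $A+Bt_1+\bar Bt_2+Ct_1t_2$, where

$$
\begin{aligned}
A&=R-(1-2R)\rho^2+iK\rho,\\
B&=\rho(1+\rho^2)R\,\bar m,\\
C&=-\rho^2\left(1-2R-R\rho^2+iK\rho\right).
\end{aligned}
$$

It is enough to prove that

$$
|A|^2-|C|^2>2|B|\,|\bar A-C|. \tag{A4}
$$

To see this, note that for $|t_1|=1$, Eq. (A4) gives

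$$
|A+Bt_1|^2-|\bar B+Ct_1|^2=|A|^2-|C|^2+2\,\mathrm{Re}\left[B(\bar A-C)t_1\right]>0 .
$$

It also gives $|B|<|A|$, because $0<|A|^2-|C|^2\le2|A|\,|\bar A-C|$. So $A+Bt_1$ has no zero in the closed disk. By the maximum principle, $|\bar B+Ct_1|<|A+Bt_1|$ throughout that disk, and (A3) cannot vanish.

To prove Eq. (A4), define $Y>0$ by

$$
Y^2=R(\rho+\rho^{-1})^2+4c^2(1-R)^2 .
$$

We have $\bar A-C=(1-\rho^2)[R(1+\rho^2)-iK\rho]$, and direct calculation gives

$$
\begin{aligned}
|A|^2-|C|^2&=R\rho^2(1-\rho^4)\left[Y^2-2(1-R)\right],\\
2|B|\,|\bar A-C|&=R\rho^2(1-\rho^4)\cdot2RY .
\end{aligned}
$$

Condition (7) says that $4c^2\ge2+R$. Therefore

$$
Y^2>4R+(2+R)(1-R)^2=(1+R)(2-R+R^2).
$$

Using $2Y\le Y^2/(1+R)+(1+R)$, we conclude that

$$
Y^2-2(1-R)-2RY\ \ge\ \frac{Y^2}{1+R}-(2-R+R^2)>0 .
$$

This is Eq. (A4).

### 3. Winding of the characteristic function

Assume the hypotheses of part (c). Let $\mu_1$ be the measure of the locked state. Let $\mu_0$ be the Poisson measure with moments $\langle u^k\rangle=m^k$ for $k\ge0$, familiar in this model from Ref. [19]. The measures $\mu_t=(1-t)\mu_0+t\mu_1$ all have mean $m$. Their functions $W_t(i\rho)$ are continuous on the square $0\le t,\rho\le1$, equal $R$ at $\rho=0$, and do not vanish for $\rho<1$.

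For $\mu_0$ we have $\tau=\tilde\tau=0$, so

$$
W_0(i\rho)=\frac{R-(1-2R)\rho^2+iK\rho}{1-R\rho^2-i\kappa\rho}.
$$

Its imaginary part has the sign of $\kappa\rho\,[1-(1-R-R^2)\rho^2]$, which is positive for $0<\rho\le1$. Its real part at $\rho=1$ has the sign of $-(1-R)(1-3R+4Rc^2)$, which is negative because $4c^2\ge2$. The argument of $W_0(i\rho)$, continued from $0$ at $\rho=0$, therefore ends in $(\pi/2,\pi)$.

At $\zeta=i$ the term of Eq. (A1) containing $f\tilde f$ vanishes. Hence

$$
W_t(i)=(1-t)W_0(i)+it\Lambda .
$$

This lies in the open left half-plane for $t<1$ and is nonzero at $t=1$. So $W_t(i\rho)$ has a continuous argument on the whole square. The change of the argument of $W_1(i\rho)$ from $\rho=0$ to $\rho=1$ is consequently $\pi/2$ if $\Lambda>0$, and $3\pi/2$ if $\Lambda<0$.

The prefactor in Eq. (A2) is positive on the open segment. The same numbers thus give the change of $\arg\chi$ as $\lambda$ descends the imaginary axis from $i\infty$ toward $0$. On the other hand,

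$$
\chi(\lambda)=\frac{\lambda\prod_{k=1}^{N-1}(\lambda-\lambda_k)}{\prod_{j=1}^N(\lambda+rx_j)},
$$

where, by parts (a) and (b), no $\lambda_k$ lies on the imaginary axis. With conjugate roots taken together, each root of the numerator in the right half-plane contributes $\pi/2$, and each in the left contributes $-\pi/2$. Roots of the denominator contribute with the opposite signs, and the factor $\lambda$ contributes nothing. The total change is

$$
\frac\pi2+\pi\left(n_+-\#\{j:x_j<0\}\right).
$$

Comparing the two evaluations gives Eq. (8). ∎
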